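\documentclass[11pt, reqno]{amsart}
\usepackage[body={6.3in,9.3in}]{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}

\theoremstyle{plain}
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}[lem]{Theorem}
\newtheorem{cor}[lem]{Corollary}
\theoremstyle{definition}
\newtheorem{ex}[lem]{Example}

\begin{document}

\title[Pairwise ranking: a cycle with one chord]{Pairwise ranking: a cycle with one chord produces arbitrarily different rank orders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Tran showed that on four or more items, any two of the methods Principal Eigenvector, HodgeRank and Tropical Eigenvector can return any two prescribed rankings from the same comparison matrix. We give a short proof in which one matrix, built on a cycle with one chord, handles all three pairs of methods. The only outside result needed is Perron's theorem, which already enters the definition of the first method. On six or more items, the same construction lets one prescribe all three rankings at once.
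\end{abstract}
\maketitle

\section{Introduction}
Pairwise comparisons of $n$ items can be stored in a \emph{comparison matrix}: a positive $n\times n$ matrix $X$ with $X_{ij}X_{ji}=1$, where $X_{ij}$ is the factor by which $i$ is preferred to $j$. A ranking method turns $X$ into a score vector and sorts the items by score. Three well-known methods are Principal Eigenvector \cite{saaty}, HodgeRank \cite{crawford,jiang} and Tropical Eigenvector \cite{elsner}. When $X_{ij}=s_i/s_j$, each of them returns $s$. On general data, however, the ranking found by one method places no restriction on the ranking found by another.

\begin{thm}[Tran \cite{tran}]\label{thm}
Let $n\geq4$, let $F$ and $G$ be two different methods among these three, and let $\sigma_1,\sigma_2$ be rankings of the $n$ items. Then there is a comparison matrix, with a unique tropical eigenvector, on which $F$ gives $\sigma_1$ and $G$ gives $\sigma_2$.
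\end{thm}

The proof in \cite{tran}, the only earlier one we know of, has a separate argument for each pair of methods. For HodgeRank and Tropical Eigenvector it uses a heavily weighted $n$-cycle. For HodgeRank and Principal Eigenvector it adds a limit theorem of Akian, Bapat and Gaubert \cite{abg}. For the last pair it turns to a second family of matrices, takes their principal eigenvectors from formulae of Astuti and Garnadi \cite{astuti}, and excludes ties by studying the factorizations of a cubic over $\mathbb{Q}$.

Here we replace these three arguments by one. Two ideas come from \cite{tran}: the heavy cycle, and the reduction to a single example by relabeling and rescaling. Furtado and Johnson \cite{furtado} have recently used the same reduction to compare right and left principal eigenvectors. Our new step is to give the edges of the cycle \emph{equal} weights and to add one chord of that weight. The tropical eigenvector is then constant, the principal eigenvector approaches a geometric progression, and the remaining entries are free to control HodgeRank.

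Section \ref{sec:methods} defines the methods and records their symmetries. Section \ref{sec:geom} evaluates them on the cycle with a chord. Section \ref{sec:proof} deduces Theorem \ref{thm} and, as a by-product, answers Tran's question on ranking triples for $n\geq6$. Section \ref{sec:discuss} states what is left open.

\section{The three methods}\label{sec:methods}
\noindent\textbf{Notations.} We write $\X$ for the set of $n\times n$ comparison matrices and $\one$ for the all-ones vector. Products and quotients of vectors are entrywise. Score vectors are positive and matter only up to a positive factor. A ranking is a strict total order of the items. A vector $w$ has \emph{no ties} if its entries are distinct, and $r(w)$ then denotes its ranking. All vectors close enough to such a $w$ have the same ranking as $w$.

\subsection{Principal Eigenvector}
The score vector $v(X)$ is the positive solution of
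\[ \sum_j X_{ij}v_j=\lambda v_i \quad\text{for all } i, \]
where $\lambda$ is a scalar. Perron's theorem says that a positive matrix has exactly one positive eigenvector up to scale.

\subsection{HodgeRank}
The score vector $h(X)$ consists of the geometric means of the rows:
\[ h(X)_i=\Big(\prod_j X_{ij}\Big)^{1/n}. \]

\subsection{Tropical Eigenvector}
A tropical eigenvector of $X$ is a positive solution of
\[ \max_j X_{ij}m_j=\mu m_i \quad\text{for all } i, \]
where $\mu$ is a scalar. The score vector $m(X)$ is defined when there is exactly one such solution up to scale. We shall check this directly for our matrices.

\subsection{Properties of the three methods}
The following symmetries are well known (see \cite[Lemma 2.2]{tran}). We include the proof.

\begin{lem}\label{lem:sym}
Let $F$ be one of $v,h,m$, and let $X\in\X$ be such that $F(X)$ is defined.
\begin{enumerate}
\item Relabeling the items of $X$ relabels the entries of $F(X)$ in the same way.
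\item For a positive vector $d$, define $X[d]\in\X$ by $X[d]_{ij}=d_iX_{ij}/d_j$. Then $F(X[d])$ is defined and equals $d\,F(X)$.
\end{enumerate}
\end{lem}
\begin{proof}
Part (1) is clear from the definitions. Since $X[d]_{ij}\,d_jw_j=d_i\,X_{ij}w_j$, the map $w\mapsto dw$ is a bijection from the positive eigenvectors of $X$ to those of $X[d]$, in both the ordinary and the tropical sense. Finally, $h(X[d])$ is $d\,h(X)$ divided by the scalar $(d_1\cdots d_n)^{1/n}$.
\end{proof}

Comparisons may also be recorded additively, as the skew-symmetric matrix $(\log_b X_{ij})$ for a fixed base $b>1$. The additive scores are the logarithms of those above, so the rankings are the same. Thus Theorem \ref{thm} covers both formats.

\section{Geometry of the methods}\label{sec:geom}
We follow the three score vectors along a ray in the space of skew-symmetric matrices. Let $n\geq4$, and let $E$ consist of the directed edges of
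\[ \text{the cycle } 1\to2\to\cdots\to n\to1 \qquad\text{and the chord } n\to2. \]
This is Wielandt's digraph \cite{wielandt}. Since $n\geq4$, no edge of $E$ is the reverse of another. Call a real skew-symmetric matrix $A$ \emph{admissible} if
\[ A_{ij}=1 \ \text{ for } (i,j)\in E, \qquad A_{ij}<1 \ \text{ for } (i,j)\notin E. \]

\begin{lem}\label{lem:ray}
Let $A$ be admissible, with row sums $a_1,\ldots,a_n$. For $t>1$, let $X_t=(t^{A_{ij}})\in\X$.
\begin{enumerate}
\item $h(X_t)_i=t^{a_i/n}$ for all $i$.
\item The tropical eigenvector of $X_t$ is unique, and $m(X_t)=\one$.
\item Along some sequence $t\to\infty$, the vector $v(X_t)$, scaled to have sum $1$, converges to a vector $w$ with $0<w_1<\cdots<w_n$.
\end{enumerate}
\end{lem}
\begin{proof}
Part (1) is the definition of $h$. For the rest, note that the largest entry in each row and in each column of $X_t$ is $t$.

For (2): the row maxima are equal, so $\one$ is a tropical eigenvector. Let $u$ be any tropical eigenvector, with eigenvalue $\mu$. The equation at a largest entry of $u$ gives $\mu\leq t$. Hence $tu_{i+1}\leq\mu u_i\leq tu_i$ for every $i$ modulo $n$, and $u$ is constant.

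For (3): adding up the equations $X_tv=\lambda v$ shows that $\lambda$ is a weighted average of the column sums, so $1\leq\lambda/t\leq n$. Thus $(v,\lambda/t)$ is bounded, and has a limit $(w,\rho)$ with $\rho\geq1$ along some sequence $t\to\infty$. Since $X_t/t$ tends to the adjacency matrix of $E$,
\[ \rho w_i=w_{i+1}\quad(i<n), \qquad \rho w_n=w_1+w_2. \]
So $w_i=\rho^{i-1}w_1$, and $w_1>0$ because $w$ has sum $1$. The last equation becomes $\rho^n=1+\rho$, which rules out $\rho=1$. Therefore $w$ is strictly increasing.
\end{proof}

Parts (2) and (3) are elementary instances of the general theory in \cite{butkovic} and \cite{abg}, respectively.

\section{Proof of Theorem \ref{thm}}\label{sec:proof}
We start with a version of \cite[Lemma 4.1]{tran} that applies to every pair of methods.

\begin{lem}\label{lem:one}
Theorem \ref{thm} holds for $F$ and $G$ if there is one $X\in\X$, with a unique tropical eigenvector, such that $q=F(X)/G(X)$ has no ties.
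\end{lem}
\begin{proof}
Relabel the items of $X$ so that $r(q)=\sigma_1$. Choose a positive vector $u$ with $r(u)=\sigma_2$, so close to $\one$ that $r(uq)=\sigma_1$. By Lemma \ref{lem:sym}, the matrix $Y=X[u/G(X)]$ has a unique tropical eigenvector, and $F(Y)=uq$, $G(Y)=u$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm}]
Let $A$ be the skew-symmetric matrix with
\[ A_{ij}=1 \ \text{ for } (i,j)\in E, \qquad A_{1j}=2^{-j} \ \text{ for } 3\leq j\leq n-1, \]
and with $0$ in each position not determined by these. It is admissible. The cycle contributes nothing to the row sums, which are therefore
\[ a_1=\sum_{j=3}^{n-1}2^{-j}\in(0,1), \qquad a_2=-1, \qquad a_j=-2^{-j}\ \ (3\leq j\leq n-1), \qquad a_n=1. \]
These numbers are distinct. Let $t\to\infty$ along the sequence of Lemma \ref{lem:ray}, and write $v,h,m$ for the score vectors of $X_t$. Since $m=\one$, the vectors $h/m=h$ and $v/m=v$ have no ties for large $t$. Neither does $h/v$, because whenever $a_i>a_j$,
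\[ \frac{h_i/v_i}{h_j/v_j}=t^{(a_i-a_j)/n}\,\frac{v_j}{v_i}\longrightarrow\infty, \]
as $v_j/v_i\to w_j/w_i>0$. So a single $X_t$ satisfies Lemma \ref{lem:one} for all pairs of methods.
\end{proof}

\begin{ex}
For $n=4$, with $\rho\approx1.22$ the positive root of $\rho^4=1+\rho$, the proof uses
\[
X_t=\begin{bmatrix}
1&t&t^{1/8}&t^{-1}\\
t^{-1}&1&t&t^{-1}\\
t^{-1/8}&t^{-1}&1&t\\
t&t&t^{-1}&1
\end{bmatrix},
\qquad
\begin{aligned}
m&=(1,1,1,1),\\
h&=(t^{1/32},t^{-1/4},t^{-1/32},t^{1/4}),\\
v/v_1&\to(1,\rho,\rho^2,\rho^3).
\end{aligned}
\]
\end{ex}

\subsection{Realizability of ranking triples}
Tran \cite[Section 4.1]{tran} asked whether all three rankings can be prescribed together. She showed that they cannot for $n=3$, where the methods coincide, and gave an example with $n=4$ suggesting that obstructions may persist. Another choice of $A$ in Lemma \ref{lem:ray} shows that there are none from $n=6$ on.

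\begin{cor}\label{cor:triple}
Let $n\geq6$. For any rankings $\sigma_1,\sigma_2,\sigma_3$ there is a $Y\in\X$ with $r(v(Y))=\sigma_1$, $r(h(Y))=\sigma_2$ and $r(m(Y))=\sigma_3$.
\end{cor}
\begin{proof}
After relabeling, $\sigma_1$ is the ranking of an increasing vector. Call a pair of items \emph{free} if no edge of $E$ joins them. Let $A^0$ be the skew-symmetric matrix with weight $1$ on $E$, weight $1/2$ on each edge of the paths
\[ 2\to4\to n \qquad\text{and}\qquad 2\to5\to3\to n, \]
and weight $0$ on all other pairs. Since $n\geq6$, the paths use five distinct free pairs, so $A^0$ is admissible. In the row sums the two paths cancel the chord, so $A^0\one=0$.

Choose $a\in\R^n$ with sum $0$ and $r(a)=\sigma_2$. The free pairs form a connected graph, since they include $\{2,4\}$, $\{4,n\}$ and $\{1,j\}$ for $3\leq j\leq n-1$. A path of unit weights from $i$ to $j$ has row sum vector $e_i-e_j$, and such vectors span the vectors of sum $0$. Hence $a=B\one$ for some skew-symmetric $B$ supported on the free pairs.

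For small $\epsilon>0$, the matrix $A=A^0+\epsilon B$ is admissible and has row sums $\epsilon a$. Lemma \ref{lem:ray} gives a $t$ with $r(v(X_t))=\sigma_1$, $r(h(X_t))=\sigma_2$ and $m(X_t)=\one$. By Lemma \ref{lem:sym}, we can take $Y=X_t[d]$, where $r(d)=\sigma_3$ and $d$ is close enough to $\one$.
\end{proof}

\section{Discussions and Open Problems}\label{sec:discuss}
The construction works because the methods respond to different features of $X_t$. Tropical Eigenvector sees only that the row maxima are equal. Principal Eigenvector also sees that the last row attains its maximum twice. HodgeRank alone is affected, in the limit, by the smaller entries. For $n=4$ and $n=5$ there are enough of these entries to break all ties, but too few to cancel the chord as in Corollary \ref{cor:triple}.

\medskip\noindent
\textbf{Problem:} \emph{Which triples of rankings can the three methods produce on four or five items?}

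\section{Summary}
We proved Tran's theorem for all $n\geq4$ by evaluating the three methods on one matrix, whose largest entries form a cycle with a chord. Adjusting the smaller entries of that matrix realizes every triple of rankings when $n\geq6$.

\end{document}
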